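# An Almost-Linear-Time Algorithm for Exact Hop Sets in Graphs with Polynomially Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a randomized $m^{1+o(1)}$-time algorithm that computes an *exact* hop set of size $n^{1+o(1)}$ in a graph with $n$ nodes, $m$ edges, and integer weights from $0$ to $\mathrm{poly}(n)$. The hop bound is $n^{1/2+o(1)}$ for undirected graphs and directed acyclic graphs, and $n^{2/3+o(1)}$ for arbitrary directed graphs. For undirected graphs this matches, up to subpolynomial factors, the lower bound of Bodwin and Hoppenworth [FOCS 2023] for hop sets of this size. The sampling algorithm of Ullman and Yannakakis [SICOMP 1991] takes $\tilde O(m\sqrt n)$ time to reach hop bound $\sqrt n$. To the best of our knowledge, on sparse graphs no almost-linear-time algorithm was known to reach $n^{1-\delta}$ for any constant $\delta>0$. More generally, a factor of $k$ in time and size lowers our hop bounds to $(n/k)^{1/2}n^{o(1)}$ and $(n/k)^{2/3}n^{o(1)}$, respectively.

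The main new tool assigns at most three potentials to each sampled node, so that most parts of *every* shortest path passing near many sampled nodes become much lighter. The construction also yields parallel algorithms with almost-linear work and two-party protocols with almost-linear communication.

## 1 Introduction

Many algorithms for shortest paths are fast only when the paths have few edges. A standard remedy is to add a *hop set* [Coh00]. An $(h,\epsilon)$-hop set is a set of weighted edges that shortens no distance and provides, for each pair of nodes, a $(1+\epsilon)$-approximate shortest path with at most $h$ edges. It is *exact* if $\epsilon=0$. Two questions are asked about every kind of hop set: how good can it be, and how quickly can it be built?

For approximate hop sets, fast constructions have long been available. In undirected graphs, hop bound $n^{o(1)}$ is reached in almost-linear time [Coh00, EN16]. In directed graphs, Fineman [Fin18] gave the first nearly linear-time construction with a polynomially sublinear hop bound for reachability. Jambulapati, Liu, and Sidford [JLS19] improved the bound to $n^{1/2+o(1)}$, and Cao, Fineman, and Russell [CFR20] extended this to approximate distances.

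For exact hop sets, the standard constructions date from the 1990s. The first is the path hitting argument of Ullman and Yannakakis [UY91], which samples $\tilde O(n/h)$ nodes and computes shortest paths from each. It gives hop bound $h$ and size $\tilde O(n^2/h^2)$ in time $\tilde O(mn/h)$. The second, for undirected graphs, joins each node to its $k$ nearest nodes and gives hop bound $O(n/k)$ with $nk$ edges [SS99, Nan14]. Henzinger, Krinninger, and Nanongkai [HKN16] obtained their almost-tight distributed shortest paths algorithm by replacing this second construction with an approximate one.

Bodwin and Hoppenworth [BH23] settled the question of quality: for $1\le p\le n^2$ there are weighted undirected graphs in which every exact hop set with $p$ edges has hop bound $\tilde\Omega(n/\sqrt p)$. The question of time remained. On a sparse graph, if either construction is restricted to almost-linear time, its hop bound is $n^{1-o(1)}$, hardly better than adding no edges.

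### 1.1 Our Results

We show that, in undirected graphs with polynomially bounded weights, the optimal hop bound can almost be reached in almost-linear time. Throughout, let

$$\eta=\begin{cases}1/2&\text{if the input graph is undirected, or directed and acyclic,}\\ 2/3&\text{if it is an arbitrary directed graph.}\end{cases}$$

**Theorem 1.1.** *There is a randomized algorithm that, given a graph with $n$ nodes, at most $m\ge n$ edges, and integer weights in $\{0,\dots,\mathrm{poly}(n)\}$, and given an integer $1\le k\le n$, runs in time $mk\cdot n^{o(1)}$ and returns $nk\cdot n^{o(1)}$ edges. With high probability they form an exact hop set with hop bound $(n/k)^{\eta}\cdot n^{o(1)}$.*

Each factor $n^{o(1)}$ is $2^{O(\log^{3/4}n\,\log\log n)}$. For undirected graphs the trade-off between size and hop bound is almost optimal for every $k$ by [BH23]. For the same trade-off, path hitting takes time $\tilde O(m\sqrt{nk})$. We do not know whether the exponent $2/3$ can be improved.

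The algorithm reads the edges only through single-source shortest paths (SSSP) computations. Section 6 uses this to carry it over to two other models.

### 1.2 Overview of Techniques

We cover the graph by small *cells*, with every node in $n^{o(1)}$ cells. Each level of the recursion divides the cell size by $q^2$. For $\eta=1/2$, the goal is that a shortest path breaks into only about $q$ times as many pieces per level.

**Splitting cells.** Call a node a *bridge* of a piece if a detour through it costs little compared with the weight of the piece. The method of [JLS19, CFR20] meets the goal for pieces with few bridges. If a piece has many bridges, one of them is sampled. For approximate distances this finishes the piece, because the detour is acceptable. For exact distances the detour is useless.

**From bridges to potentials.** We use the sampled bridge to change the weights instead. Reweighting by a potential preserves shortest paths and the cost of every detour. If the piece becomes much lighter, its former bridges are no longer cheap in comparison, and splitting can continue. Scaling algorithms [Gab85, KS97] reweight in this way for one source. We need a few potentials that serve all shortest paths.

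Among $N$ sampled nodes we greedily pack disjoint, almost straight sequences of about $\sqrt N$ nodes, called *ladders*. Each ladder defines one potential. If a shortest path has far more than $\sqrt N$ pieces with sampled bridges, most of these bridges lie on ladders that the path visits many times. Between two such visits the whole path is light under that ladder's potential, so most individual pieces are *much* lighter. The exceptions cost only an additive term. The large gain matters because it limits how often a piece can change its potential, which allows us to try every candidate. In general directed graphs a path may visit a ladder backwards, and this leads to the exponent $2/3$.

The counting behind ladders is an approximate version of the path intersection arguments for distance preservers [CE06, Bod21]. Greedy path packings appear in the constructions of [KP22, BW23].

### 1.3 Recent Developments

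Faster algorithms for reachability shortcuts, directed hop sets, and their applications were recently given in [ABPS26, BDH+26, HLMT26]. Lower bounds for a class of constructive shortcuts and hop sets appear in [HRZ26]. Exact distances from *one* source reduce to approximate distances [CF23, RHM+23], but these reductions reweight the graph for that source and do not yield a hop set. A recent preprint [DP26] concerns the size of distance preservers, a closely related problem. We have not examined its proofs, and its structural ideas may overlap with ours.

### 1.4 Organization

Section 2 fixes notation. Section 3 shows how to split a cell, and Section 4 constructs the potentials. Section 5 combines them to prove Theorem 1.1. Section 6 treats other models.

## 2 Preliminaries

### 2.1 Notation

The input is $G=(V,E)$ with weights $w$ bounded by $W=\mathrm{poly}(n)$. We assume that $n$ is sufficiently large, and treat an undirected edge as two arcs. We write $G[C]$ for the subgraph induced by $C$ and $d(u,v)$ for distance in the graph under discussion. The subpath of $P$ from $a$ to $b$ is $P[a,b]$. To *cut* a path is to delete some of its edges. The remaining node-disjoint subpaths, which may be single nodes, are its *pieces*.

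**Definition 2.1.** A set $F$ of weighted edges is an *exact hop set with hop bound $h$* if $G\cup F$ has the same distances as $G$, and every pair at finite distance has a shortest path in $G\cup F$ with at most $h$ edges.

### 2.2 Potentials and Bridges

A *potential* is an integer function $\varphi$ on the nodes such that every arc has nonnegative *reduced weight*
$$w_\varphi(u,v)=w(u,v)+\varphi(u)-\varphi(v).$$
All walks from $u$ to $v$ change in weight by the same amount. Thus shortest paths are preserved, and the reduced distance is $d_\varphi(u,v)=d(u,v)+\varphi(u)-\varphi(v)$.

The zero function is a potential. So is $\min\{d(z,\cdot),U\}$ for every node $z$, where $U$ is an upper bound on all finite distances. In an undirected graph, the negative of a potential is a potential.

**Definition 2.2.** A node $y$ is a *$\rho$-bridge* of a shortest path from $a$ to $b$ if $d(a,y)+d(y,b)\le d(a,b)+\rho$.

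This condition is unchanged when $d$ is replaced by $d_\varphi$.

### 2.3 Toolkit

Let $\gamma=\lceil 40\ln n\rceil$. We use two standard facts about sampling nodes independently with probability $p$.

* A fixed set of at least $\gamma/(4p)$ nodes is missed with probability at most $n^{-10}$.
* If the expected sample size is at most $\mu$, where $\mu\ge\gamma$, the size exceeds $2\mu$ with probability at most $n^{-10}$.

We declare certain unlikely events to be *failures*. In expectation bounds, the number of pieces is counted as zero once a failure has occurred. The probability of failure is added at the end. If a sample exceeds its stated size bound, or a random number leaves its stated range, the run stops and returns the edges found so far.

## 3 Splitting Cells

In this section we partition a graph into small parts while rarely cutting any shortest path that has few bridges. Fix an integer $q\ge2$ and let
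$$\Lambda=2(\gamma+q^2)+1 .$$
The input is a directed graph $K$ with nonnegative integer weights and at most $\min\{n,q^2\sigma\}$ nodes, together with integers $r,\sigma\ge1$.

The first three steps adapt [JLS19, CFR20]. The fourth is the exponential-shift clustering of Miller, Peng, and Xu [MPX13], with a slightly different shift distribution.

> **Procedure 1: Split$(K,r,\sigma)$**
>
> 1. Choose $\theta$ uniformly from $\{\gamma r,\dots,(\gamma+q^2)r-1\}$. Write $x\to u$ if $d(x,u)\le\theta$. Let $\mathrm{In}(u)=\{x: x\to u\}$ and $\mathrm{Out}(u)=\{x:u\to x\}$.
> 2. Sample a set $S'$ with probability $1/(q\sigma)$. Group the nodes into *coarse classes* by the pair $(\mathrm{In}(u)\cap S',\ \mathrm{Out}(u)\cap S')$.
> 3. Sample a set $S''$ with probability $\min\{1,\gamma/\sigma\}$. Group the nodes of each coarse class $A$ into *fine classes* by the pair $(\mathrm{In}(u)\cap S''\cap A,\ \mathrm{Out}(u)\cap S''\cap A)$.
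> 4. Give each node $x$ an independent exponential variable $\xi_x$ of mean $1$. Let $d'$ denote distance in the subgraph induced by a fine class. Label each node $u$ by the node $x$ of its fine class that minimizes $d'(x,u)+r\ln\xi_x$.
> 5. Group the nodes by label. Break every group with more than $\sigma$ nodes into singletons, and return the resulting parts.

**Lemma 3.1.** *Procedure 1 uses $O(\gamma q^2)$ SSSP computations, returns parts of size at most $\sigma$, and fails with probability $O(n^{-8})$. Let $\pi$ be a shortest path of $K$ that has weight less than $r$ and at most $\sigma/4$ nodes as $\Lambda r$-bridges. Cutting the edges between different parts leaves at most $\lambda q$ pieces of $\pi$ in expectation, where $\lambda=O(\log^3n)$.*

*Proof.* The procedure fails unless all of the following hold.

* **(F1)** Both samples have at most $2\gamma q^2$ nodes.
* **(F2)** For any two nodes in one coarse class, their In-sets differ in at most $\tau=\gamma q\sigma$ nodes, and so do their Out-sets.
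* **(F3)** For any two nodes in one fine class, their In-sets differ in at most $\sigma/4$ nodes of their coarse class, and so do their Out-sets.
* **(F4)** Every $\xi_x$ lies in $[e^{-\gamma/2},\gamma]$.

By Section 2.3 and a union bound, the failure probability is $O(n^{-8})$.

Steps 2 and 3 need two SSSP computations per sampled node. Step 4 needs one: delete the arcs between fine classes and add a source with an arc of weight $r(\gamma+\ln\xi_x)$ to each $x$. These weights can be rounded to multiples of $n^{-11}$. Rounding affects a label only if some difference $r\ln\xi_x-r\ln\xi_{x'}$ is within $2n^{-11}$ of an integer. Such a difference has a bounded unimodal density, so this happens with probability $O(n^{-9})$. We count it as a failure too.

We will use the following observation.

$(*)$ *If $u\to x\to u'$, where $u$ and $u'$ lie on $\pi$ and $u$ is not after $u'$, then $x$ is a $\Lambda r$-bridge of $\pi$.*

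Indeed, the detour through $x$ adds at most $2\theta\le\Lambda r$ to the weight.

*Cuts in Step 2.* As $u$ moves along $\pi$, call it an *irregularity* of $x$ when $x\to u$ stops holding or $u\to x$ starts holding. By the triangle inequality, each of these happens at an edge of weight $c$ for at most $c$ values of $\theta$. Hence the number $I_x$ of irregularities satisfies $\mathbb E[I_x]\le2/q^2$, and $\mathbb E[\sum_xI_x]\le2\sigma$. The two relations of $x$ change at most $2+2I_x$ times along $\pi$ in total. So Step 2 makes at most $(2q^2\sigma+4\sigma)/(q\sigma)=O(q)$ cuts in expectation.

*Cuts in Step 3.* Let $X$ be the set of nodes $x$ that are not $\Lambda r$-bridges, have $I_x=0$, and satisfy $x\to u_x$ for some node $u_x$ of $\pi$ in the coarse class of $x$. We claim that $|X|\le4\tau$.

There are at least $|X|^2/2$ ordered pairs $(x,x')\in X^2$ such that $u_x$ is not after $u_{x'}$. For such a pair, $x\to u_{x'}$ because $I_x=0$, and $u_x\not\to x'$ by $(*)$. There are two cases.

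* If $x\to x'$, then $x'\in\mathrm{Out}(x)\setminus\mathrm{Out}(u_x)$.
* Otherwise, $x\in\mathrm{In}(u_{x'})\setminus\mathrm{In}(x')$.

By (F2), each case covers at most $\tau|X|$ pairs, which proves the claim. Reversing all arcs gives the same bound with $u_x\to x$ in place of $x\to u_x$.

A node $x$ can cause a new cut in Step 3 only if it is related to a node of $\pi$ in its own coarse class. There are at most $8\tau+\sigma/4+\sum_xI_x$ such nodes, and each causes at most $2+2I_x$ cuts if sampled. The expected number of new cuts is therefore $O((\gamma/\sigma)(\tau+\sigma))=O(\gamma^2q)$.

*Cuts in Step 4.* Consider a current piece $u_0,\dots,u_\ell$, and let $t_i$ be its weight up to $u_i$. For $x$ in its fine class put
$$g_i(x)=\exp\big((t_i-d'(x,u_i))/r\big),\qquad Z_i=\sum_xg_i(x).$$
The label of $u_i$ minimizes $\xi_x/g_i(x)$, and $g_{i+1}(x)\ge g_i(x)$ by the triangle inequality. If $\xi_x/g_i(x)<\xi_y/g_{i+1}(y)$ for all $y\ne x$, then both $u_i$ and $u_{i+1}$ have label $x$. This event has probability
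$$\frac{g_i(x)}{g_i(x)+\sum_{y\ne x}g_{i+1}(y)}\ \ge\ \frac{g_i(x)}{Z_{i+1}}.$$
Summing over $x$, the labels differ with probability at most $1-Z_i/Z_{i+1}\le\ln(Z_{i+1}/Z_i)$. Since $Z_0\ge1$ and $Z_\ell\le en$, the piece is cut at most $1+\ln n$ times in expectation. In total we now expect $O(\gamma^2q\log n)$ pieces.

*Cuts in Step 5.* We show that there are none. Let a node $u$ of $\pi$ have label $x$, and let $D$ be the intersection of $\mathrm{Out}(x)$ with the fine class of $x$. By (F4), every node $z$ with label $x$ has $d'(x,z)\le r\ln(\xi_z/\xi_x)\le\gamma r\le\theta$. So the group of $u$ is contained in $D$.

By (F3), $|D\setminus\mathrm{Out}(z)|\le\sigma/4$ for every $z$ in the fine class, including $z=u$. Counting the pairs $(z,z')\in D^2$ with $z\not\to z'$ gives a node $z'\in D$ with $|D\setminus\mathrm{In}(z')|\le\sigma/4$. By (F3) again, $|D\setminus\mathrm{In}(u)|\le\sigma/2$. Hence at least $|D|-3\sigma/4$ nodes lie in $\mathrm{In}(u)\cap\mathrm{Out}(u)$. They are $\Lambda r$-bridges by $(*)$, so $|D|\le\sigma$. ∎

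## 4 From Bridges to Potentials

This section contains our main tool. Its procedure does not know the path $P$ in the statement.

**Lemma 4.1.** *Let $K$ be a graph with nonnegative integer weights, with $\eta$ defined as in Section 1.1. Let $S$ be a set of $N\ge1$ nodes, and let $\rho,M\ge1$ be integers. Given the distances to and from $S$, one can assign in time $O(N^4\log 2N)$ a list of at most three potentials to each $y\in S$, with the following property.*

*Let $P$ be any shortest path, and let $\pi_1,\dots,\pi_x$ be node-disjoint subpaths of $P$, in this order. Suppose that $y_i\in S$ is a $\rho$-bridge of $\pi_i$ for each $i$. Call $i$ bad if $w_\varphi(\pi_i)\ge\rho/M$ for every $\varphi$ in the list of $y_i$. Then there are $O(N^\eta M^2\log^2 2N)$ bad indices.*

The nodes $y_i$ need not be distinct. A potential in a list is stored as a reference to a given distance vector and a sign.

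### 4.1 Ladders

Let $h=\lceil\eta\log_2N\rceil$. Call a triple $(x,y,z)$ *straight* if $d(x,z)<\infty$ and $d(x,y)+d(y,z)\le d(x,z)+3\rho$.

**Definition 4.2.** A *ladder of height $0$* is a pair $(z_0,z_1)$ of nodes of $S$ with $9h\rho<d(z_0,z_1)<\infty$. For $1\le g\le h$, a sequence $z_0,\dots,z_{2^g}$ is a *ladder of height $g$* if both $z_0,\dots,z_{2^{g-1}}$ and $z_{2^{g-1}},\dots,z_{2^g}$ are ladders of height $g-1$, and $(z_0,z_{2^{g-1}},z_{2^g})$ is straight. The potential of a ladder $Q$ is $\varphi_Q=\min\{d(z_0,\cdot),U\}$.

**Lemma 4.3.** *The nodes of a ladder $Q$ are distinct, and $d_{\varphi_Q}(z_i,z_j)\le6h\rho$ for all $i\le j$.*

*Proof.* Start with a shortest path from $z_0$ to $z_{2^g}$. Its reduced weight is zero. A *refinement* replaces the shortest path between the ends of a dyadic interval of indices by two shortest paths through the midpoint of the interval. This adds at most $3\rho$ to the weight. Any given index becomes a breakpoint after at most $h$ refinements. So some walk of reduced weight at most $6h\rho$ visits $z_i$ and then $z_j$, which gives the distance bound.

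Suppose that $z_i=z_j$ with $i<j$. Making $i$, $i+1$, and $j$ breakpoints gives a closed walk through $z_i$ and $z_{i+1}$ of reduced weight at most $9h\rho$. On a closed walk, reduced weight equals weight. This contradicts $d(z_i,z_{i+1})>9h\rho$. ∎

> **Procedure 2: Potentials$(K,S,\rho)$**
>
> 1. Put the zero potential in every list.
> 2. Greedily choose a maximal family of node-disjoint ladders of height $h$, the *main ladders*. For each main ladder $Q$, add $\varphi_Q$ to the lists of its nodes. In the undirected case add $-\varphi_Q$ as well.
> 3. In the general directed case, let $h'=\lceil(\log_2N)/3\rceil$. For each main ladder $Q$, greedily choose a maximal family of node-disjoint ladders of height $h'$ that use nodes of $Q$ in reverse order. For each such *return ladder* $Q'$, add $\varphi_{Q'}$ to the lists of its nodes.

A ladder on the unused nodes is found by dynamic programming. For $g=0,1,\dots$ we record which ordered pairs are the ends of a ladder of height $g$, trying all midpoints. For return ladders we impose the reverse order at height $0$. One search takes $O(N^3\log2N)$ time, and there are $O(N)$ searches.

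### 4.2 Completing the Proof of Lemma 4.1

Let $\pi_i$ run from $a_i$ to $b_i$. We first show that the bridges follow $P$ closely, with errors that do not accumulate.

**Lemma 4.4.** *For $i<j$ and every potential $\varphi$, the distance $d(y_i,y_j)$ is finite and*
$$w_\varphi(P[b_i,a_j])\le d_\varphi(y_i,y_j)+2\rho. \tag{1}$$
*For $i<j<l$, the triple $(y_i,y_j,y_l)$ is straight.*

*Proof.* Put $t_i=d(a_1,a_i)+d(a_i,y_i)$. Let $\omega$ be the walk that takes a shortest path from $y_i$ to $b_i$, follows $P$ to $a_j$, and takes a shortest path to $y_j$. The bridge inequality for $y_i$ gives $w(\omega)\le t_j-t_i+\rho$.

On the other hand, $d(a_i,b_j)\le d(a_i,y_i)+d(y_i,y_j)+d(y_j,b_j)$. With the bridge inequality for $y_j$, this gives $d(y_i,y_j)\ge t_j-t_i-\rho$.

So $d(y_i,y_j)$ is within $\rho$ of $t_j-t_i$, which implies straightness. Moreover $w(\omega)\le d(y_i,y_j)+2\rho$, and the same holds in reduced weights. Since $\omega$ contains $P[b_i,a_j]$, inequality (1) follows. ∎

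*Proof of Lemma 4.1.* Let $T=(9h+3)M+1$. To *thin* a set $I$ of bad indices, keep its first element and every $T$th one after it. At least $|I|/T$ indices remain, with at least $T-1$ members of $I$ between any two. We make two observations.

**(A)** *For $g\le h$, the bridges of any $2^g+1$ indices of a thinned set form a ladder of height $g$.*

All triples are straight by Lemma 4.4. Every list contains the zero potential, so every bad piece has weight at least $\rho/M$. By (1) with $\varphi=0$, consecutive bridges have distance at least $(T-1)\rho/M-2\rho>9h\rho$.

**(B)** *Let $Q$ be a main or return ladder. Let $i<j$, with $y_i$ and $y_j$ on $Q$ and $y_i$ not after $y_j$ on $Q$. Then fewer than $T-1$ bad indices strictly between $i$ and $j$ have their bridge on $Q$.*

By (1) and Lemma 4.3, $P[b_i,a_j]$ has reduced weight at most $(6h+2)\rho$ under $\varphi_Q$. Each index in question contributes at least $\rho/M$, so there are at most $(6h+2)M<T-1$ of them.

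By (A) and maximality, at most $T2^h$ bad indices have a bridge on no main ladder. There are at most $N/2^h$ main ladders. For each main ladder $Q$, let $I_Q$ be the set of bad indices whose bridge lies on $Q$.

*Acyclic graphs.* For $i<j$ in $I_Q$, the node $y_i$ reaches $y_j$, and every node of $Q$ reaches the later ones. So $y_i$ cannot come after $y_j$ on $Q$. Applying (B) to the first and last elements of $I_Q$ gives $|I_Q|\le T$. The number of bad indices is at most $T(2^h+N/2^h)=O(T\sqrt N)$.

*Undirected graphs.* Here $d_{-\varphi_Q}(y_i,y_j)=d_{\varphi_Q}(y_j,y_i)$. Since $-\varphi_Q$ is in the lists, the proof of (B) works for both orders of $y_i$ and $y_j$. We obtain the same bound.

*General directed graphs.* Thin $I_Q$. By (B), the bridges of the remaining indices appear on $Q$ in strictly reverse order. By (A) and maximality, at most $2^{h'}$ of them lie on no return ladder. Those on one return ladder appear in the order of that ladder, so by (B) there are at most $T$ of them. Thus $|I_Q|\le T(2^{h'}+Tn_Q)$, where $n_Q$ is the number of return ladders of $Q$. Since $\sum_Qn_Q\le N/2^{h'}$, the number of bad indices is at most
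$$T2^h+T2^{h'}\frac N{2^h}+T^2\frac N{2^{h'}}=O(T^2N^{2/3}).\qquad∎$$

## 5 Exact Hop Set Construction

Let $L=\log_2n$. We use the following parameters.

| Parameter | Role |
|---|---|
| $q=\lceil2^{L^{1/4}}\rceil$ | one level divides the cell size by $q^2$ |
| $B=\lceil2^{L^{1/2}}\rceil$ | ratio between consecutive weight scales |
| $J=\lceil L^{1/2}\rceil$ | number of levels in a phase |
| $R=q^{2J}=2^{\Theta(L^{3/4})}$ | one phase divides the cell size by $R$ |

For large $n$ we have $\Lambda<B$. We multiply all weights by $B$, and undo this in the output. Let $U=nWB$. The *scales* are $r_j=B^j$ for $0\le j\le H$, where $H=O(L^{1/2})$ is the least integer with $r_H>U$.

**Definition 5.1.** A *cell* is a triple $(C,\varphi,j)$, where $C\subseteq V$ is nonempty, $\varphi$ is a potential of $G[C]$, and $0\le j\le H$. A path *fits* the cell if it lies in $G[C]$ and has reduced weight less than $r_j$ under $\varphi$.

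### 5.1 One Phase

A phase receives a cell with at most $v$ nodes, where $R$ divides $v$. It returns cells with at most $v/R$ nodes and adds edges to a global set $F$.

> **Procedure 3: Phase$((C_0,\varphi_0,j_0),v)$**
>
> Let $\mathcal C_0=\{(C_0,\varphi_0,j_0)\}$. For $i=0,\dots,J-1$, with $\sigma=v/q^{2i+2}$:
>
> 1. Sample a set $S\subseteq C_0$ of *pivots* with probability $\min\{1,\gamma/\sigma\}$. Fail if $|S|>2\gamma q^{2i+2}$, or if some cell of $\mathcal C_i$ contains more than $2\gamma q^2$ pivots.
> 2. Compute the distances in $G[C_0]$ to and from every pivot. Add all finite ones to $F$ as edges.
> 3. For $1\le j\le H$, run Potentials$(G[C_0],S,\Lambda r_j)$ to obtain lists $\Phi_j(y)$.
> 4. The *variants* of a cell $(C,\varphi,j)\in\mathcal C_i$ are
>    * $(C,\varphi,j')$ for all $j'\le j$, and
>    * $(C,\psi,j')$ for all $j'<j$, $y\in S\cap C$, and $\psi\in\Phi_{j'+1}(y)$.
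> 5. For each variant $(C,\psi,j')$, run Split on $G[C]$ with weights $w_\psi$ and parameters $r_{j'}$ and $\sigma$. For each returned part $C'$, put $(C',\psi,j')$ into $\mathcal C_{i+1}$.
>
> Return $\mathcal C_J$.

All cells of $\mathcal C_i$ share one pivot set, and each has at most $q^2\sigma$ nodes. Every potential used in the phase is a potential of $G[C_0]$. In this subsection, distances and bridges refer to $G[C_0]$.

For the analysis, fix a shortest path $P$ of $G$ that fits the input cell. Call a piece *finished* if two edges of $F$ join its endpoints with the same total weight. We maintain a cutting of $P$ in which, at the start of level $i$, every piece is finished or is assigned to a cell of $\mathcal C_i$ that it fits.

Consider a subpath of a piece assigned to $(C,\varphi,j)$. It is *$j'$-heavy* if some pivot in $C$ is a $\Lambda r_{j'}$-bridge of it, and *$j'$-light* otherwise. It is *ready* if it fits a variant $(C,\psi,j')$ of this cell and is $j'$-light.

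A $0$-heavy subpath is finished. Indeed, its detour costs at most $\Lambda<B$ and is a multiple of $B$, so it costs nothing.

**Lemma 5.2.** *At level $i$, at most $B^4q^{2\eta i}$ additional cuts make every piece ready or finished.*

*Proof.* Let $\pi$ be an unfinished piece assigned to $(C,\varphi,j)$. If it is $j$-light, it is ready. Otherwise let $j^*\le j$ be the least index for which it is $j^*$-heavy, and let $y\in S\cap C$ be a corresponding bridge. If $j^*=0$, the piece is finished.

Suppose that $j^*\ge1$. If $w_\psi(\pi)<r_{j^*-1}$ for some $\psi\in\Phi_{j^*}(y)$, then $\pi$ fits the variant $(C,\psi,j^*-1)$. It is $(j^*-1)$-light by the choice of $j^*$, so it is ready. If there is no such $\psi$, call $\pi$ *exceptional*.

*Counting exceptional pieces.* For each value of $j^*$, apply Lemma 4.1 with $\rho=\Lambda r_{j^*}$ and $M=\Lambda B$, so that $\rho/M=r_{j^*-1}$. Since $|S|\le2\gamma q^{2i+2}$, the total number of exceptional pieces is
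$$O\big(H\,(2\gamma q^{2i+2})^\eta\,\Lambda^2B^2\log^2n\big)=B^2q^{2\eta i}(q\log n)^{O(1)}.$$

*Cutting an exceptional piece.* Here we keep the potential $\varphi$. Let $p(u)$ be the reduced weight of $\pi$ up to node $u$. A *$j'$-block* is a maximal subpath on which $\lfloor p(u)/r_{j'}\rfloor$ is constant. For $j'\le j$, a $j'$-block fits the variant $(C,\varphi,j')$. The piece $\pi$ itself is a single $j$-block.

Starting from $\pi$, repeatedly cut each $j'$-heavy $j'$-block with $j'\ge1$ into its at most $B$ blocks of the next lower scale. At the end every block is ready or finished.

Suppose that one pivot $z$ is a $\Lambda r_{j'}$-bridge of two $j'$-blocks. Let $a$ be the start of the earlier block and $b$ the end of the later one. Both $d_\varphi(a,z)$ and $d_\varphi(z,b)$ are less than $(\Lambda+1)r_{j'}$. As $\pi$ is a shortest path,
$$p(b)-p(a)=d_\varphi(a,b)<2(\Lambda+1)r_{j'}.$$
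So each pivot makes at most $2\Lambda+3$ blocks of a given scale heavy. The cell contains at most $2\gamma q^2$ pivots. Hence $\pi$ is cut at most $BH\cdot2\gamma q^2(2\Lambda+3)=B(q\log n)^{O(1)}$ times.

The product of the two bounds is $B^3q^{2\eta i}(q\log n)^{O(1)}$, which is at most $B^4q^{2\eta i}$ for large $n$. ∎

**Lemma 5.3.** *At the end of the phase, $P$ is cut into at most $(J+1)\lambda^JB^4R^\eta$ pieces in expectation. Each piece is finished or fits a returned cell.*

*Proof.* The pieces at the start of level $i$ and their cells are fixed before $S$ is sampled. Declare a failure if, for some $j'$, some subpath of such a piece is $j'$-light although more than $\sigma/4$ nodes of its cell are $\Lambda r_{j'}$-bridges of it. There are at most $n^2(H+1)$ choices, so this has probability $O(n^{-7})$.

A bridge in $G[C]$ is also a bridge in $G[C_0]$. Therefore Lemma 3.1 applies to every ready piece in its variant. It is cut into at most $\lambda q$ pieces in expectation, each of which fits a cell of $\mathcal C_{i+1}$.

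Let $x_i$ be the expected number of pieces at the start of level $i$. Then $x_0=1$, and by Lemma 5.2,
$$x_{i+1}\le\lambda q\,(x_i+B^4q^{2\eta i}).$$
Put $\bar x_i=x_i/q^{2\eta i}$. Since $2\eta\ge1$, we get $\bar x_{i+1}\le\lambda(\bar x_i+B^4)$. Thus $\bar x_J\le(J+1)\lambda^JB^4$, and the lemma follows from $q^{2\eta J}=R^\eta$. ∎

The factor $B^4$ is paid once per phase and not once per level. This is why all cells of a level share their pivots and ladders.

### 5.2 Computing the Hop Set

> **Procedure 4: HopSet$(G,k)$**
>
> 1. Let $t\ge0$ be the least integer with $kR^t\ge n$. Start with $F=\emptyset$ and the single cell $(V,0,H)$.
> 2. For $s=t,\dots,1$, replace every current cell by the output of Phase on that cell, with $v=kR^s$.
> 3. For every remaining cell $(C,\varphi,j)$, compute all distances in $G[C]$ under the weights $w$, and add the finite ones to $F$ as edges. Return $F$.

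There are $t=O(L^{1/4})$ phases and $Jt=O(L^{3/4})$ levels in total. Although every cell has many variants, the cells overlap little.

**Lemma 5.4.** *At each level, every node belongs to at most $2^{O(L^{3/4})}$ cells and variants.*

*Proof.* The cells containing a fixed node form a tree, in which a cell has one child for each of its variants. Exactly one variant keeps the scale index. The others lower it, and there are at most $D=H(1+6\gamma q^2)$ of them.

The index never increases, so it is lowered at most $H$ times along any branch. A cell of a given level is determined by the levels at which this happened and the variants chosen there. The number of such cells is at most
$$(1+JtD)^H=2^{O(L^{1/4})\cdot O(L^{1/2})}.$$
The variants correspond to the children, so the same bound holds for them. ∎

*Proof of Theorem 1.1.* Every edge of $F$ has the weight of a path in $G$, so no distance decreases.

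*Hop bound.* Fix a shortest path $P$. It fits $(V,0,H)$. In each phase we apply Lemma 5.3 to each unfinished piece, conditioning on the earlier phases. Since $R^t\le Rn/k$, the expected final number of pieces is at most
$$\big((J+1)\lambda^JB^4R^\eta\big)^t\le(n/k)^\eta\cdot2^{O(L^{3/4}\log L)}.$$
A finished piece is replaced by two edges of $F$. Every other piece lies in a final cell and is replaced by at most one edge from Step 3. Together with the cut edges, this gives a path of the same weight as $P$ with at most three edges per piece.

By Lemma 5.4, a run has $n^{1+o(1)}$ steps that can fail, each with probability $O(n^{-7})$. By Markov's inequality, with probability at least $1/3$ there is no failure and the number of pieces is at most twice the above bound. We return the union of $O(\log n)$ independent runs. With high probability, it serves one fixed shortest path for every pair of nodes at finite distance.

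*Size.* One level of a phase on $C_0$ has $O(\gamma R)$ pivots and adds $O(\gamma R|C_0|)$ edges. A final cell $C$ has at most $k$ nodes and adds at most $k|C|$ edges. By Lemma 5.4 the total is $nk\cdot2^{O(L^{3/4})}$.

*Running time.* One level of a phase performs $O(\gamma R)$ SSSP computations on $G[C_0]$, and $O(\gamma q^2)$ on each variant. Its calls to Potentials take $|C_0|\cdot R^{O(1)}$ time, because $|S|\le\min\{|C_0|,2\gamma R\}$. Classes are formed by sorting. A final cell needs at most $k$ SSSP computations. By Lemma 5.4, every node and every edge occurs in $2^{O(L^{3/4})}$ of these graphs. With Dijkstra's algorithm, the total time is $mk\cdot2^{O(L^{3/4})}$. ∎

## 6 Algorithms in Other Settings

All cells of one level can be processed together. We take the disjoint union of their graphs, reversed where needed, and add a common source. This graph has $n^{1+o(1)}$ nodes and $m\cdot n^{o(1)}$ arcs. After scaling, its weights are nonnegative integers bounded by $\mathrm{poly}(n)$. The labels in Step 4 of Split can be encoded in the low-order bits of the distances.

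One run therefore consists of $k\cdot n^{o(1)}$ exact directed SSSP computations on such graphs, arranged in $O(\log n)$ successive batches. Apart from building these graphs, no other step looks at the edges.

### 6.1 Parallel Algorithm

Exact directed SSSP with polynomially bounded nonnegative integer weights can be solved with $\tilde O(m)$ work and $n^{1/2+o(1)}$ depth, with high probability [CF23, RHM+23]. Each call to Potentials takes $n^{o(1)}$ time even sequentially. The remaining steps consist of sampling, copying, and sorting. This gives the following result.

**Theorem 6.1.** *Under the assumptions of Theorem 1.1, its hop set can be computed with high probability on a PRAM with $mk\cdot n^{o(1)}$ work and $n^{1/2+o(1)}$ depth.*

### 6.2 Two-Party Communication

Suppose that the edges are divided between two players. They can simulate Dijkstra's algorithm with $O(\log n)$ bits per settled node, by each announcing their best candidate. Both players then know all computed distances. One player makes the random choices and sends them, so both also know all cells and potentials.

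**Theorem 6.2.** *Under the assumptions of Theorem 1.1, two players holding a partition of the edges can both learn its hop set, with high probability, using $nk\cdot n^{o(1)}$ bits of communication.*

## 7 Conclusion and Open Problems

We have shown that, for polynomially bounded integer weights, exact hop sets with polynomially sublinear hop bound can be built in randomized almost-linear time. In undirected graphs the hop bound is almost optimal for the size.

The first open problem is to obtain exponent $1/2$ in general directed graphs. The only loss is in Lemma 4.1, and an improved exponent there would carry over to Theorem 1.1.

Second, our overlap bound depends on the number of weight scales. We do not know whether a similar result holds for arbitrary real weights.

Finally, the construction of [HKN16] is deterministic, whereas ours samples at every level. It remains open whether it can be derandomized in almost-linear time, and whether its subpolynomial factors can be made polylogarithmic.
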